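# Mean Sets of Maximal Dimension in the Domain of Large Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Fréchet mean of attributed graphs is unique and asymptotically normal when the distribution is confined to a narrow cone. This contribution determines how much of that survives without the cone. For graphs of order $n$ with attributes in $\mathbb R^d$ and finite second moment, $2d+1$ coordinates of the mean are always unique and are estimated from $N$ observations at rate $N^{-1/2}$. We show that this count is optimal for all sufficiently large $n$ and every $d$. The mean set can contain an open piece of a sphere of dimension $dn^2-2d-1$. A unique mean can be approached by the sample mean at rate $N^{-1/(4k-2)}$, for any integer $k\ge2$, in all of these directions at once. Both phenomena occur for compactly supported distributions with nearly all of their mass on one graph. They follow from a theorem that locally prescribes the Fréchet function at a typical graph.

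## 1 Introduction

Central clustering, quantization and principal component analysis of graphs all rest on the notion of a mean graph. Jain and Obermayer [8] studied this mean by regarding graphs as points of an orbifold. They obtained uniqueness for distributions inside a circular cone and stated a central limit theorem at nonsingular means. Further uniqueness results for concentrated distributions appear in [7,9], and [9] proves asymptotic normality under such a condition. Generic finite samples also have a unique mean [10].

Much less is known about how badly these properties can fail. Non-uniqueness is dense on noncontractible finite-dimensional Alexandrov spaces [6], but the domain of graphs is contractible. Continua of means are known on the circle [5], on round spheres [6] and on the cone $\mathbb R^2/\mathbb Z_4$ [9]. Slow convergence of sample means, called smeariness, is known on circles, spheres and flat tori [4,5,11]. These spaces have far more symmetry than the domain of graphs. To our knowledge, neither the largest dimension of a mean set of graphs nor the largest number of smeary directions has been determined.

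This paper determines both for graphs of sufficiently large order. We (1) record that $2d+1$ coordinates of the mean are always well behaved, (2) show that in the remaining coordinates the Fréchet function can have any analytic minimum with vanishing Hessian at a typical graph, (3) find all Hausdorff dimensions of mean sets, and (4) construct distributions that are smeary in every remaining direction. Item (1) is elementary and essentially known [3,10]. Items (2)–(4) are the new results.

The construction has two ingredients. First, graphs with two optimal alignments to the intended mean supply enough curvature to cancel the Hessian. Second, graphs with three optimal alignments generate a Radon transform of codimension two, whose range contains every analytic germ. The first ingredient resembles the classical representation of a ball as a Minkowski integral of segments. The second overcomes the fact that, for graphs, such segments only point into finitely many proper subspaces.

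Section 2 fixes the representation of graphs, Section 3 states the results, and Section 4 concludes. The appendix contains all proofs.

## 2 Representation of Attributed Graphs

We use the setting of [8] with the full permutation group. A graph of order $n\ge2$ is represented by an element of the Euclidean space $\mathcal X=(\mathbb R^d)^{n\times n}$. The group $\Gamma=S_n$ permutes rows and columns simultaneously, and graphs are the orbits of this action. A graph is *asymmetric*, or nonsingular, if its representations have trivial stabilizer. The intrinsic metric satisfies
$$\operatorname{dist}([x],[y])^2=|x|^2+|y|^2-2\kappa(x,y),\qquad \kappa(x,y)=\max_{\gamma\in\Gamma}\langle\gamma x,y\rangle .$$
The function $\kappa$ is known as the graph edit kernel [7] and as the max filter [1].

Write $\mathcal X=\mathcal X^0\oplus W$ and $x=x^0+x^1$, where $\mathcal X^0$ is the fixed space of $\Gamma$ and $W$ is its orthogonal complement. The component $x^0$ has $2d$ coordinates: the average diagonal attribute and the average off-diagonal attribute. We call $|x^1|$ the *spread* of the graph. Put
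$$q=\dim W=d(n^2-2),\qquad S=\{y\in W:|y|=1\}.$$

We specify distributions of graphs by distributions of their representations. For a finite measure $\mu$ on $W$ with finite first moment, let
$$h_\mu(y)=\int\kappa(x,y)\,d\mu(x).$$
Integral combinations of max filters are used in [2] to approximate embeddings of particular orbit spaces. For our purposes the measure has to be nonnegative.

## 3 The Fréchet Mean

### 3.1 Invariants of the Fréchet Mean Set

The *Fréchet function* of a distribution $P$ is $F(y)=\mathbb E\operatorname{dist}([x],[y])^2$. Its minimizers over all graphs form the *Fréchet mean set* $\mathcal F$. A *sample mean* $[\hat m_N]$ is a measurably chosen Fréchet mean of the empirical distribution of $N$ independent observations.

**Theorem 1 (Invariants).** *Suppose that $\mathbb E|x|^2<\infty$, and let $R=\max_{y\in S}\mathbb E\,\kappa(x^1,y)$. Every Fréchet mean $[m]$ satisfies $m^0=\mathbb Ex^0$ and $|m^1|=R$. In particular, $\mathcal F$ has Hausdorff dimension at most $q-1$. Moreover,*
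$$\hat m_N^0=\mathbb Ex^0+O_P(N^{-1/2}),\qquad|\hat m_N^1|=R+O_P(N^{-1/2}).$$

That all means have the same norm was observed in [3]; see also [10, Lemma 2.5]. Adding a constant from $\mathcal X^0$ to the data, or multiplying them by a positive number, acts in the same way on the means. We therefore normalize our examples to $m^0=0$ and $R=1$.

### 3.2 Realization of Fréchet Functions

The main result shows that the remaining $q-1$ coordinates are very flexible.

**Theorem 2 (Realization).** *There are absolute constants $n_0$ and $c>0$ with the following property. For $n\ge n_0$ and $d\ge1$ there is a set $\mathcal G\subset S$ of asymmetric representations, of normalized measure at least $1-e^{-cdn}$, for which the following holds.*

*Let $m\in\mathcal G$ and $\varepsilon>0$. Let $g\ge0$ be real analytic on a neighborhood $U$ of $m$ in $S$, with $g(y)=O(|y-m|^3)$. Then there is a compactly supported distribution $P$ on $W$ such that:*

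*(P1) $P$ has an atom of mass at least $1-\varepsilon$ within distance $\varepsilon$ of $m$.*

*(P2) $[m]\in\mathcal F$, and $F(y)=F(m)+2g(y)$ for all $y\in S$ near $m$.*

*(P3) Every Fréchet mean has a representation in $\{y\in U:g(y)=0\}$.*

Property (P2) is an exact identity, and $m$ is a global minimizer. Taking $g=\sum_if_i^4$ shows that every germ at $m$ of a real analytic subset $\{f_1=\dots=f_l=0\}$ of $S$ is the germ of a mean set.

### 3.3 Dimension of the Fréchet Mean Set

Next we show that the dimension bound in Theorem 1 is attained.

**Theorem 3 (Dimensions of Mean Sets).** *Let $n\ge n_0$, $d\ge1$, $m\in\mathcal G$ and $\varepsilon>0$. For every real $r\in[0,\,dn^2-2d-1]$ there is a compactly supported distribution satisfying (P1) whose mean set contains $[m]$ and has Hausdorff dimension $r$. For the largest value of $r$, the distribution can be chosen so that all points of a neighborhood of $m$ in $S$ represent means.*

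By (P1), all but $\varepsilon$ of the mass lies on the axis of a uniqueness cone of [8, Theorem 2]. A bound on the mass outside the cone therefore cannot by itself replace the support condition. It does not even improve the dimension bound of Theorem 1.

### 3.4 Limits of the Central Limit Theorem

Finally, we consider distributions with a unique mean. From now on, $m^\perp$ denotes the orthogonal complement of $m$ in $W$.

**Theorem 4 (Maximal Smeariness).** *Let $n\ge n_0$, $d\ge1$, $m\in\mathcal G$ and $\varepsilon>0$, and let $k\ge2$ be an integer. There is a compactly supported distribution satisfying (P1), with unique mean $[m]$ and with $F$ analytic near $m$, such that*
$$N^{1/(4k-2)}(\hat m_N-m)\ \Longrightarrow\ |Z|^{-\frac{2k-2}{2k-1}}Z .$$
*Here $\hat m_N$ is a representation of a sample mean that is nearest to $m$, and $Z$ is a centered Gaussian vector with nonsingular covariance on $m^\perp$.*

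Consider a smooth real function of the mean whose differential at $m$ is not a linear combination of the differentials of the $2d+1$ invariants. By the delta method, its sample version converges at exactly the slow rate. Hence no further coordinate can be added to Theorem 1.

In particular, the asymptotic normality stated in [8, Theorem 4], read as a statement about sample means, needs an additional hypothesis. Uniqueness, nonsingularity, bounded support and local analyticity of $F$ together do not suffice.

## 4 Conclusion

For graphs of large order, the part of the Fréchet mean that is always unique and always estimated by the sample mean at the Euclidean rate has exactly $2d+1$ coordinates. All other coordinates can fail simultaneously under an arbitrarily small contamination of a point mass. The threshold $n_0$ is not computed here, and the realization theorem is local. Small orders, and means outside the set $\mathcal G$, remain open.

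## Appendix: Proofs

### A.1 Proof of Theorem 1

Let $h(y)=\mathbb E\,\kappa(x^1,y)$ on $W$. Then $h\ge0$, because the average of $\gamma x^1$ over $\Gamma$ is zero. For $u\in S$ and $t\ge0$,
$$F(y^0+tu)=\text{const}+|y^0-\mathbb Ex^0|^2+t^2-2t\,h(u).\tag{1}$$
So the means are represented by $\mathbb Ex^0+Ru$, where $u$ maximizes $h$ on $S$. The quotient map is Lipschitz, which gives the dimension bound.

Apply (1) to the empirical distribution. Then $\hat m_N^0$ is a Euclidean average, and $\big||\hat m_N^1|-R\big|\le\sup_S|\hat h_N-h|$, where $\hat h_N$ is the empirical version of $h$. The functions $\kappa(x^1,y)$ are $|x|$-Lipschitz in the bounded parameter $y$, so they form a Donsker class [14, Example 19.7]. The supremum is therefore $O_P(N^{-1/2})$. ∎

### A.2 Typical Graphs

From here on, $n$ exceeds a sufficiently large absolute constant. We say that $x\in W$ *exposes* $J\subset\Gamma$ at $m$ if $J$ is exactly the set of maximizers of $\gamma\mapsto\langle\gamma x,m\rangle$. In that case, near $(x,m)$ the maximum defining $\kappa$ may be taken over $J$.

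Let $\gamma_1$ be the cycle $i\mapsto i+1$ modulo $n$, and let $\gamma_2=\gamma_1^3\circ(1\,2)$. These two permutations generate $\Gamma$. No two of $1,\gamma_1,\gamma_2$ agree at any vertex.

**Lemma 1.** *Let $J=\{1,\gamma_1,\gamma_2\}$, or let $J=\{1,\gamma\}$ where $\gamma$ has at most one fixed point. For uniform $m\in S$, the set $J$ is exposed with probability at least $1-e^{-cdn}$, where $c>0$ is absolute.*

*Proof.* We may take $m$ standard Gaussian in $\mathcal X$ and allow $x\in\mathcal X$, since components in $\mathcal X^0$ shift all $\langle\gamma x,m\rangle$ equally. We use the Hanson–Wright inequality [12]: for every matrix $\Lambda$,
$$\Pr\big(|\langle m,\Lambda m\rangle-\operatorname{tr}\Lambda|>t\big)\le2\exp\big(-c\min\{t^2/\|\Lambda\|_F^2,\ t/\|\Lambda\|\}\big).$$

Let $\pi_j$ be the inverses of the elements of $J$, and put $\eta=1/20$. Outside an event of probability $e^{-cdn^2}$, the Gram matrix of the $\pi_jm$ is so close to $dn^2I$ that there is an $x=\sum_jc_j\pi_jm$ with $|c_j-1|\le\eta$ and $\langle x,\pi_jm\rangle=dn^2$ for all $j$.

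Let $\pi$ be any other permutation, agreeing with $\pi_j$ at $f_j$ vertices. Choose $i$ with $f_i=n-k$ largest. Then $k\ge2$ and $\sum_{j\ne i}f_j\le k+1$. The quadratic forms $b_j=\langle\pi_jm,(\pi_i-\pi)m\rangle$ satisfy $\mathbb Eb_i=dk(2n-k)$, and $\mathbb Eb_j\ge-df_j^2$ for $j\ne i$. Hence
$$\sum_jc_j\,\mathbb Eb_j\ge(1-\eta)dk(2n-k)-(1+\eta)d(n-k)(k+1)\ge(\tfrac12-4\eta)dkn .$$

The matrix of $b_j$ has norm at most $2$ and squared Frobenius norm at most $4dkn$. So $|b_j-\mathbb Eb_j|\le\eta dkn$ except with probability $2e^{-cdkn}$. For given $i$ and $k$ there are at most $n^k$ permutations $\pi$. The total failure probability is thus at most $\sum_{k\ge2}18n^ke^{-cdkn}$. Outside this event,
$$\langle x,(\pi_i-\pi)m\rangle\ge\big(\tfrac12-4\eta-3\eta(1+\eta)\big)dkn>0$$
for every $\pi$. ∎

Let $\mathcal G$ be the set of $m\in S$ with the following properties:

- **(G1)** $m$ is asymmetric and avoids the finitely many proper subspaces specified in A.4.
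- **(G2)** The set $\{1,\gamma_1,\gamma_2\}$ is exposed at $m$.
- **(G3)** The set $\{1,\gamma\}$ is exposed at $m$ for all but a fraction $1/q$ of the $n$-cycles, and for all but a fraction $1/q$ of the involutions with at most one fixed point.

By Lemma 1 and Markov's inequality, the complement of $\mathcal G$ has measure at most $(2q+1)e^{-cdn}$. Decreasing $c$ gives the bound in Theorem 2. We now fix $m\in\mathcal G$.

### A.3 Graphs with Two Optimal Alignments

Let $\mathcal V\subset m^\perp$ be the set of all vectors $(\gamma-1)x$ such that $\gamma\neq1$ and $x$ exposes $\{1,\gamma\}$.

**Lemma 2.** *Regard $\langle v,z\rangle$, for $v\in\mathcal V$, as a linear form in $z\in m^\perp$.*

*(i) The cubes $\langle v,z\rangle^3$ span all cubic forms.*

*(ii) The form $|z|^2$ lies in the interior of the convex cone generated by the squares $\langle v,z\rangle^2$.*

*Proof.* All operators act on $W$, and all implied constants are absolute. The irreducible constituents of $W$ have shapes $(n-1,1)$, $(n-2,2)$ and $(n-2,1,1)$. Their dimensions are $n-1$, $n(n-3)/2$ and $(n-1)(n-2)/2$.

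Let $T_\gamma$ be the orthogonal projection onto $\operatorname{im}(\gamma-1)$, and let $m_\gamma=T_\gamma m/|T_\gamma m|$. Then $Q_\gamma=T_\gamma-m_\gamma m_\gamma^\top$ projects onto $V_\gamma=\operatorname{im}(\gamma-1)\cap m^\perp$.

Suppose that $\{1,\gamma\}$ is exposed. The exposing vectors form a relatively open subset of the hyperplane $\langle(\gamma-1)x,m\rangle=0$. So $\mathcal V$ contains a nonempty open subset of $V_\gamma$. If $\gamma$ is an involution, then $\mathcal V$ contains every $v\in V_\gamma$. Indeed, if $x$ exposes $\{1,\gamma\}$, so does $t(x+\gamma x)-v/2$ for large $t$, and $\gamma-1$ maps this vector to $v$.

(i) Let $\gamma$ be a uniform $n$-cycle. The operator $\mathbb E(1-T_\gamma)=\mathbb E\frac1n\sum_{j=1}^n\gamma^j$ is central. On an irreducible constituent it acts as the dimension of the fixed space of $\gamma$ divided by the dimension of the constituent. That fixed space is zero for the first shape and has dimension at most $n$ for the others. Thus $\mathbb E|(1-T_\gamma)e|^2=O(1/n)$ for unit vectors $e$.

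In particular, $|T_\gamma m|\ge1/2$ with probability $1-O(1/n)$. For unit $e\perp m$ we have $|\langle T_\gamma m,e\rangle|\le|(1-T_\gamma)e|$. It follows that
$$\mathbb E|(1-Q_\gamma)e|^2=O(1/n).\tag{2}$$

Suppose that a symmetric tensor $\Lambda\in(m^\perp)^{\otimes3}$ is orthogonal to all $v^{\otimes3}$, $v\in\mathcal V$. Whenever $\{1,\gamma\}$ is exposed, polarization gives $Q_\gamma^{\otimes3}\Lambda=0$, and so
$$|\Lambda|^2\le3\,|((1-Q_\gamma)\otimes1\otimes1)\Lambda|^2 .$$
By (G3) and (2), $(1-1/q)|\Lambda|^2\le O(1/n)|\Lambda|^2$. Hence $\Lambda=0$.

(ii) Let $\tau$ be a uniform involution with at most one fixed point, and let $\sigma$ be uniform in $\Gamma$. Fix a tuple of at most four vertices. Its image under either permutation is disjoint from it with probability $1-O(1/n)$. Given this event, the image is uniform among the disjoint tuples with the same equality pattern.

Therefore $\mathbb E\tau-\mathbb E\sigma$ and $\mathbb E(\tau\otimes\tau)-\mathbb E(\sigma\otimes\sigma)$ are symmetric matrices on $\mathcal X$ and $\mathcal X\otimes\mathcal X$ with absolute row sums $O(1/n)$. So their operator norms are $O(1/n)$. On $W$ we have $\mathbb E\sigma=0$, and $\mathbb E(\sigma\otimes\sigma)$ is an orthogonal projection. Since $T_\tau=(1-\tau)/2$, we obtain
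$$\mathbb ET_\tau=\tfrac12I+O(1/n),\qquad\mathbb E(T_\tau\otimes T_\tau)\succeq\big(\tfrac14-O(1/n)\big)I.\tag{3}$$

The positive semidefinite operator $\mathbb E(\sigma m)(\sigma m)^\top$ has trace one and $\Gamma$-invariant eigenspaces. Its norm is thus at most $1/(n-1)$. Consequently $\mathbb E\langle\tau m,e\rangle^2=O(1/n)$ for all unit $e$. Now $|T_\tau m|^2=(1-\langle\tau m,m\rangle)/2$, and $\langle T_\tau m,e\rangle=-\langle\tau m,e\rangle/2$ for $e\perp m$. Hence
$$\mathbb E\langle m_\tau,e\rangle^2=O(1/n)\quad\text{for unit }e\perp m.\tag{4}$$

Let $\Lambda$ be a symmetric operator with $\Lambda m=0$, $\|\Lambda\|_F=1$ and $\langle v,\Lambda v\rangle\ge0$ on $\mathcal V$. By the separation theorem, it suffices to prove $\operatorname{tr}\Lambda>0$.

The difference $T_\tau\Lambda T_\tau-Q_\tau\Lambda Q_\tau$ has nuclear norm at most $2|\Lambda m_\tau|$. By (4), this has expectation $O(n^{-1/2})$. By (3) and $\|T_\tau\Lambda T_\tau\|_F\le1$,
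$$\mathbb E\|Q_\tau\Lambda Q_\tau\|_F\ge\mathbb E\|T_\tau\Lambda T_\tau\|_F^2-O(n^{-1/2})\ge\tfrac14-O(n^{-1/2}).$$
The operator $\Theta=(\mathbb ET_\tau)^{-1}$ commutes with $\Gamma$ and satisfies $I\preceq\Theta\preceq3I$. Thus
$$\operatorname{tr}\Lambda=\mathbb E\operatorname{tr}(\Theta T_\tau\Lambda T_\tau)=\mathbb E\operatorname{tr}(\Theta Q_\tau\Lambda Q_\tau)+O(n^{-1/2}).$$
If $\{1,\tau\}$ is exposed, then $Q_\tau\Lambda Q_\tau\succeq0$, and the last trace is at least $\|Q_\tau\Lambda Q_\tau\|_F$. Otherwise it is at least $-3\sqrt q$. By (G3),
$$\operatorname{tr}\Lambda\ge\tfrac14-O(n^{-1/2})-(3\sqrt q+1)/q>0.\qquad∎$$

Each $v=(\gamma-1)x\in\mathcal V$ yields a family of ridge functions. Choose $x'\in W$ such that $p=(\gamma-1)x'$ satisfies $\langle p,m\rangle=1$. For small $s$ and $y$ near $m$,
$$\kappa(x-sx',y)=\langle x-sx',y\rangle+\big(\langle v,y\rangle-s\langle p,y\rangle\big)_+ .$$
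Let $\varphi$ be smooth, and place the density $\varphi''(s)$ on a short segment $\{x-sx':|s|\le s_0\}$. Near $m$, and up to a linear function, this contributes
$$\langle p,y\rangle\,\varphi\!\left(\frac{\langle v,y\rangle}{\langle p,y\rangle}\right)\tag{5}$$
to $h_\mu(y)$.

### A.4 Graphs with Three Optimal Alignments

From here on, constants may depend on $n$, $d$ and $m$. Inner products are extended bilinearly to complex vectors.

Put $A=\gamma_1-1$ and $B=\gamma_2-1$ on $W$. We have $\langle(A+B)x,x\rangle=-\frac12(|Ax|^2+|Bx|^2)$, and $\gamma_1,\gamma_2$ generate $\Gamma$. So $A+B$ is invertible.

No single permutation acts transitively on the $n(n-1)$ off-diagonal positions, since it would have to be an $n$-cycle. Thus every permutation fixes a nonzero vector of $W$. Fix nonzero vectors
$$a_1\in\ker B,\qquad a_2\in\ker A,\qquad a_3\in\ker(A-B),$$
and define the nonzero linear forms
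$$u_1(y)=\langle Aa_1,y\rangle,\qquad u_2(y)=\langle Ba_2,y\rangle,\qquad u_3(y)=\langle Aa_3,y\rangle .$$
Let $D(t)=A^\top+e^tB^\top$ and $K=D(0)^{-1}B^\top$. Direct substitution gives $u_1K=0$, $u_2K=u_2$ and $u_3K=\frac12u_3$. In particular, the $u_i$ are linearly independent.

By the Jordan normal form, we may identify $W_{\mathbb C}$ with a commutative algebra $\bigoplus_i\mathbb C[z]/(z-z_i)^{n_i}$ on which $K$ is multiplication by $z$. Its non-units form finitely many complex hyperplanes. The subspaces excluded in (G1) are their intersections with $W$, together with the kernels of the $u_i$. So $m$ is a unit, and we rescale the $a_i$ to obtain $u_i(m)=1$.

Let $L=\{\omega\in W:\langle A\omega,m\rangle=\langle B\omega,m\rangle=0\}$. Each $x\in W$ can be written uniquely as $x=\omega-s_1a_1-s_2a_2$ with $\omega\in L$. We use $d\omega\,ds$ as Lebesgue measure. Define
$$\ell_1=\frac{\langle A\omega,y\rangle}{u_1(y)},\qquad\ell_2=\frac{\langle B\omega,y\rangle}{u_2(y)},\qquad\mathcal R\psi(y)=\int_L\psi(\omega,\ell_1,\ell_2)\,d\omega .$$
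The functions $\ell_i$ vanish at $y=m$ and are homogeneous of degree zero in $y$.

By (G2), some $x_0\in L$ exposes $\{1,\gamma_1,\gamma_2\}$. Choose a small cube $U_0\subset L$ centered at $x_0$ and a small $\delta_0>0$. Put $\mathcal O=U_0\times\{|s|\le\delta_0\}$. For $x\in\mathcal O$ and $y$ near $m$,
$$\kappa(x,y)=\langle x,y\rangle+\max\{0,\langle Ax,y\rangle,\langle Bx,y\rangle\},\tag{6}$$
where the last two entries equal $u_1(y)(\ell_1-s_1)$ and $u_2(y)(\ell_2-s_2)$.

The distribution $\partial_1\partial_2(\partial_1+\partial_2)\max\{0,t_1,t_2\}$ is minus the Dirac mass at the origin. On the maximum in (6), the derivatives $\partial_{a_1},\partial_{a_2},\partial_{a_3}$ act as $u_1\partial_1$, $u_2\partial_2$ and $u_3(\partial_1+\partial_2)$. For $\psi\in C^3$ supported in $\mathcal O$, integration by parts gives
$$\int\kappa(x,y)\,\partial_{a_1}\partial_{a_2}\partial_{a_3}\psi(x)\,dx=u_3(y)\,\mathcal R\psi(y).\tag{7}$$

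It remains to solve $\mathcal R\psi=f$. We begin with an elementary moment estimate.

**Lemma 3.** *For each cube $\Xi\subset\mathbb R^l$ there is a constant $C$ such that every homogeneous polynomial $p$ of degree $j$ on $\mathbb C^l$ has a representation*
$$p(z)=\int e(\xi)\langle\xi,z\rangle^j\,d\xi,\qquad\|e\|_{C^3}\le C^{j+1}\sup_{|z|\le1}|p(z)| .$$
*Here $e$ is smooth, is supported in $\Xi$, and depends linearly on $p$.*

*Proof.* Fix a smooth bump $\chi\ge0$ on a side of $\Xi$. Expand in the Legendre polynomials of an interval on which $\chi$ is bounded below. This shows that the coefficients of a polynomial of degree at most $j$ are bounded by $C^{j+1}$ times its norm in $L^2(\chi)$. So the Gram matrix of $1,t,\dots,t^j$ has an inverse of norm at most $C^{j+1}$, after enlarging $C$.

This yields functions $e_i$, each equal to $\chi$ times a polynomial, with $\int e_it^{i'}dt=\delta_{ii'}$ for $i,i'\le j$ and $\|e_i\|_{C^3}\le C^{j+1}$. Their tensor products satisfy $\int e_\alpha\langle\xi,z\rangle^jd\xi=(j!/\alpha!)z^\alpha$ for $|\alpha|=j$. Sum over the monomials of $p$ and apply Cauchy's estimate to its coefficients. ∎

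We next choose coordinates in which the operators $E(t)=D(0)^{-1}D(t)=I+(e^t-1)K$ act by translations. Let
$$H=\{y\in W_{\mathbb C}:u_1(y)=1\},\qquad\theta(y)=-\log u_2(y).$$
Near $m$ in $W_{\mathbb C}$, define a map $Y$ into $\mathbb C^{q-2}$ as follows. Its first component is $\log u_3(y)$. Its other components are linear functionals of the algebra logarithm $\log(y/m)$, chosen so that $w=(Y,\theta)$ is a chart of $H$ at $m$. This is possible because the $u_i$ are independent. By commutativity, for small $t$,
$$Y(E(t)y)=Y(y)+G(t),\qquad G_1(t)=\log\frac{1+e^t}2,\tag{8}$$
with $G$ holomorphic. Let $\Omega_\rho\subset H$ be the coordinate ball $|w|<\rho$.

**Lemma 4.** *There are $\varepsilon_0,\rho_0,C>0$ with the following property. Let $\rho\le\rho_0$, and let $f$ be bounded and holomorphic on $\Omega_\rho$. Then $f=\mathcal R\psi$ near $m$ for a function $\psi(\omega,s)$ that vanishes for $\omega\notin U_0$ and is holomorphic in $s$ for $|s|<\varepsilon_0\rho$. Its $\omega$-derivatives of order at most three are continuous and bounded by $C\sup|f|$.*

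*Proof.* Functions $\psi$ of this kind form a Banach space, normed by the supremum of these derivatives. The operator $\mathcal R$ maps this space boundedly into the bounded functions on $\Omega_{\varepsilon'\rho}$, for a sufficiently small $\varepsilon'>0$. All identities involving $\mathcal R$ are meant on this smaller ball. No constant below depends on $\rho$.

The scheme of steepest descent followed by iteration is familiar from analytic microlocal analysis [13]. We carry it out directly.

*Step 1: functions in the range.* For small complex $t$ and $y\in H$ near $m$, put
$$z_t(y)=D(t+\theta(y))y-D(t)m .$$
Then $\langle a_1,z_t\rangle=\langle a_2,z_t\rangle=0$, so we may regard $z_t$ as an element of the dual of $L_{\mathbb C}$. For $\omega\in L$,
$$\langle\omega,z_t\rangle=\ell_1+e^t\ell_2 .$$
By (8),
$$Y_t(y):=Y\big(m+D(t)^{-1}z_t(y)\big)=Y(y)+G(t+\theta(y))-G(t).$$

Fix $\eta\in(0,1)$, to be chosen in Step 3. Let $\lambda\in\mathbb C$ and $|\zeta|\le2$. The function $z\mapsto\exp(\lambda\langle\zeta,Y(m+D(t)^{-1}z)\rangle)$ is holomorphic and bounded by $e^{\eta\rho|\lambda|}$ for $|z|\le c\eta\rho$. Apply Lemma 3, with the cube $U_0$, to its homogeneous parts. With the resulting functions $e_j$, set
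$$\psi(\omega,s)=\sum_je_j(\omega)(s_1+e^ts_2)^j .$$
If $\varepsilon_0$ is a sufficiently small multiple of $\eta$, the series converges geometrically, and
$$e^{\lambda\langle\zeta,Y_t\rangle}=\mathcal R\psi,\qquad\|\psi\|\le Ce^{\eta\rho|\lambda|}.\tag{9}$$
The function $\psi$ depends continuously on $(t,\lambda,\zeta)$.

*Step 2: exponentials.* Let $\xi=(\zeta,\sigma)$ range over a small real cube $\Xi$ centered at $((1,0,\dots,0),\frac12)$. Since $G_1'(0)=\frac12$ and $G_1''(0)=\frac14$, the function $\langle\zeta,G(t)\rangle-\sigma t$ has a uniformly nondegenerate critical point $t_\xi$ near zero. Let $\Phi$ be this function minus its value at $t_\xi$.

For $\lambda\ne0$, let $\Sigma$ be the segment centered at $t_\xi$, of small fixed length, on which $\lambda\Phi''(t_\xi)(t-t_\xi)^2\le0$. On $\Sigma$ we have $\operatorname{Re}\lambda\Phi(t)\le-c|\lambda||t-t_\xi|^2$. Replacing $\Phi$ by its quadratic Taylor term changes $I_\lambda=\int_\Sigma e^{\lambda\Phi}dt$ by $O(|\lambda|^{-1})$. For large $|\lambda|$ we therefore have
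$$|I_\lambda|\ge c|\lambda|^{-1/2},\qquad\int_\Sigma|e^{\lambda\Phi}|\,|dt|\le C|I_\lambda| .$$

The formula for $Y_t$ gives the exact identity
$$\frac1{I_\lambda}\int_\Sigma e^{\lambda\langle\zeta,Y_t\rangle}e^{\lambda\Phi(t)}dt=e^{\lambda\langle\xi,w\rangle}\cdot\frac1{I_\lambda}\int_\Sigma e^{\lambda\Phi(t+\theta)}dt .$$
By Cauchy's theorem, the last integral differs from $I_\lambda$ by two integrals over segments of length $|\theta|$ issuing from the endpoints of $\Sigma$. On $\Omega_\rho$ their sum is at most $2\rho e^{-c|\lambda|+C\rho|\lambda|}$ in modulus.

Combining this with (9), for small $\rho$ and $|\lambda|\ge1/\rho$ we obtain
$$e^{\lambda\langle\xi,w\rangle}=\mathcal R\psi_{\lambda,\xi}+r_{\lambda,\xi},\qquad\|\psi_{\lambda,\xi}\|\le Ce^{\eta\rho|\lambda|},\qquad\sup_{\Omega_\rho}|r_{\lambda,\xi}|\le e^{-c|\lambda|}.\tag{10}$$
Both terms depend continuously on $(\lambda,\xi)$. The remainder is holomorphic on the whole ball $\Omega_\rho$, which is what permits iteration.

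*Step 3: superposition.* Let $\sup|f|\le1$. Lemma 3, applied to the Taylor series of $f$ in $w$, gives
$$f=\sum_j\int_\Xi e_j(\xi)\langle\xi,w\rangle^jd\xi,\qquad\int|e_j|\le C_1^{j+1}\rho^{-j},$$
where $C_1\ge1$ depends only on $\Xi$. Put $\lambda_j=4C_1(j+1)/\rho$ and insert
$$\langle\xi,w\rangle^j=\frac{j!}{2\pi i}\oint_{|\lambda|=\lambda_j}e^{\lambda\langle\xi,w\rangle}\frac{d\lambda}{\lambda^{j+1}} .$$
The $j$-th term becomes a superposition of exponentials with total weight at most $C_14^{-j}$.

Choose $\eta=1/(4C_1)$. By (10), $f=\mathcal R\psi+f_1$, where
$$\|\psi\|\le C\sum_j4^{-j}e^{j+1}<\infty,\qquad\sup_{\Omega_\rho}|f_1|\le2C_1e^{-c/\rho}\le\tfrac12$$
for small $\rho_0$. Repeat the construction with $f_1$, and sum the resulting geometric series. ∎

### A.5 Construction of the Distribution

**Lemma 5.** *Let $h$ be real analytic near $m$ in $W$ and positively homogeneous of degree one. Suppose that $h(m+z)=1+\frac12|z|^2+O(|z|^3)$ for $z\in m^\perp$. Then there is a finite, compactly supported measure $\mu\ge0$ such that $h_\mu-h$ is linear near $m$.*

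*The measure is the sum of a density on $\mathcal O$ and of densities on finitely many segments as in (5). Each density is bounded below by a positive constant, and the vectors $v$ of the segments span $m^\perp$.*

*Proof.* Let $\mu_0$ have constant density $b>0$ on $\mathcal O$. Then $h_{\mu_0}$ is analytic near $m$. To see this, integrate (6) over the disc $|s|\le\delta_0$ in polar coordinates centered at $(\ell_1,\ell_2)$. The maximum is linear on each of three sectors. Their angular limits are analytic in $(u_1,u_2)$, and the radial limit is jointly analytic in the angle and $(\ell_1,\ell_2)$. So the inner integral is analytic in $(\ell_1,\ell_2,u_1,u_2)$ near $(0,0,1,1)$. Integration over $U_0$ preserves analyticity.

For small $b$, the quadratic Taylor term of $(h-h_{\mu_0})(m+z)$ lies in the interior of the cone of Lemma 2(ii). Choose finitely many $v_i\in\mathcal V$ whose cubes span the cubic forms; these vectors span $m^\perp$. Subtract a small positive multiple of $\sum_i\langle v_i,z\rangle^2$ from the quadratic term, and represent the rest in the cone. After enlarging the list, the quadratic term equals $\sum_i\alpha_i\langle v_i,z\rangle^2$ with all $\alpha_i>0$.

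For $\varphi_i(s)=\alpha_is^2+\beta_is^3$, the function (5) at $y=m+z$ is
$$\alpha_i\langle v_i,z\rangle^2+\beta_i\langle v_i,z\rangle^3-\alpha_i\langle v_i,z\rangle^2\langle p_i,z\rangle+O(|z|^4).$$
Choose the $\beta_i$ so that the sum also matches the cubic Taylor term of $h-h_{\mu_0}$. On sufficiently short segments we have $\varphi_i''\ge\alpha_i$. Let $\mu_1$ be the sum of these segment measures.

For a suitable linear function $l$, the function
$$f=(h-h_{\mu_0}-h_{\mu_1}-l)/u_3$$
is analytic, homogeneous of degree zero, and $O(|y-m|^4)$. Its holomorphic extension is $O(\rho^4)$ on $\Omega_\rho$.

Take $\psi$ from Lemma 4. For real $s$, replace it by $\chi(s/(\varepsilon_0\rho))\operatorname{Re}\psi$, where $\chi$ is smooth, supported in $|s|\le\frac12$, and equal to one near zero. We still have $\mathcal R\psi=f$ at the real points of $H$ near $m$. By homogeneity, this identity holds near $m$ in $W$.

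By Cauchy's estimates in $s$, the density $\partial_{a_1}\partial_{a_2}\partial_{a_3}\psi$ is $O(\rho^4\rho^{-3})=O(\rho)$. For small $\rho$ it is supported in $\mathcal O$ and has modulus at most $b/2$. Add it to $\mu_0+\mu_1$. By (7), the resulting measure has the required properties. ∎

The next lemma turns this local identity into a statement about global minimizers.

**Lemma 6.** *Let $g\ge0$ be continuously differentiable on a neighborhood $U$ of $m$ in $S$, with $g(m)=0$. Put $h(y)=|y|\,(1-g(y/|y|))$. Suppose that $h_\mu-h$ is linear near $m$ for a finite, compactly supported $\mu\ge0$. Then for every $\varepsilon>0$ there is a compactly supported distribution $P$ that satisfies (P1)–(P3) and has $h_P=h$ near $m$.*

*If $\mu$ dominates a positive multiple of Lebesgue measure near $x_0$, then $P$ has a nonzero absolutely continuous part.*

*Proof.* Choose a ball $\mathcal B$ about $m$, of radius $\delta$, on which $h_\mu-h$ is linear. Take it so small that $\mathcal B\cap S\subset U$ and that $\kappa(x,y)=\langle x,y\rangle$ for $x,y\in\mathcal B$.

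In each coordinate direction, the gap between the one-sided derivatives of the convex function $\kappa(x,\cdot)$ at $m$ is nonnegative. It integrates to zero, because $h_\mu$ is differentiable at $m$. So for $\mu$-almost every $x$, the vector $\gamma x$ maximizing $\langle\gamma x,m\rangle$ is unique. Replace $x$ by this vector, which leaves $h_\mu$ unchanged.

Then $\Delta(x,y)=\kappa(x,y)-\langle x,y\rangle$ is nonnegative, and for almost every $x$ it vanishes for $y$ near $m$. Since $\nabla h(m)=m$, comparing gradients at $m$ gives
$$\int\Delta(x,y)\,d\mu(x)=h(y)-\langle m,y\rangle\qquad(y\in\mathcal B).$$

For $0<\eta<\delta$, let $\mu_\eta$ be the restriction of $\mu$ to those $x$ for which $\kappa(x,\cdot)$ is not linear on the ball $|y-m|<\eta$. This set of $x$ is open and $\Gamma$-invariant, and it contains $x_0$. The mass of $\mu_\eta$ tends to zero with $\eta$. Put
$$x_*=m-\int x\,d\mu_\eta,\qquad\nu=\delta_{x_*}+\mu_\eta .$$
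For small $\eta$ and $y\in\mathcal B$,
$$h_\nu(y)=\langle m,y\rangle+\int\Delta(x,y)\,d\mu_\eta(x)\le h(y),$$
with equality when $|y-m|<\eta$.

On $S\setminus\Gamma\mathcal B$ we have $\kappa(m,y)\le1-\delta^2/2$. Also $h_\nu\to\kappa(m,\cdot)$ uniformly on $S$ as $\eta\to0$. So for small $\eta$, the maximum of $h_\nu$ on $S$ is $h_\nu(m)=1$, and every maximizer is equivalent to a zero of $g$ in $\mathcal B$.

Let $t$ be the total mass of $\nu$, and let $P$ be the image of $\nu/t$ under $x\mapsto tx$. Then $h_P=h_\nu$. Equation (1) gives (P2) and (P3). Since $t\to1$ and $x_*\to m$, property (P1) holds for small $\eta$.

Finally, the restriction retains the mass coming from a neighborhood of $x_0$. Piecewise isometries and dilations preserve absolute continuity, which proves the last assertion. ∎

### A.6 Proofs of Theorems 2–4

*Proof of Theorem 2.* Apply Lemma 5 to $h(y)=|y|(1-g(y/|y|))$, and then apply Lemma 6. ∎

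*Proof of Theorem 3.* The quotient map is an isometry near $m$. For $r=q-1$, take $g=0$ in Theorem 2. For $r=0$, take $g(y)=|y-m|^4$.

For $0<r<q-1$, let $\mathcal K\subset\mathbb R$ be a central Cantor set of dimension $r/(q-1)$ that contains zero. Let $\varphi$ be the square of a smooth nonnegative function with zero set $\mathcal K$. Then $\varphi''(0)=0$.

Take the measure of Lemma 5 for $h(y)=|y|$, and select $q-1$ of its segments whose vectors $v_i$ form a basis of $m^\perp$. Subtract the density $\varphi''$ on a subsegment of each, centered at $s=0$ and so short that the measure stays nonnegative. By (5), Lemma 6 applies with
$$g(y)=\sum_i\langle p_i,y\rangle\,\varphi(\xi_i(y)),\qquad\xi_i(y)=\frac{\langle v_i,y\rangle}{\langle p_i,y\rangle}.$$
The $\xi_i$ form a chart on a small neighborhood $U$ of $m$ in $S$. In this chart, the zero set of $g$ is the part of $\mathcal K^{q-1}$ that lies in $U$. Every neighborhood of zero in this self-similar set has dimension $r$. Properties (P2) and (P3) give the lower and upper bounds on the dimension of $\mathcal F$. ∎

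*Proof of Theorem 4.* Let $\Pi$ be the orthogonal projection onto $m^\perp$. Apply Lemmas 5 and 6 with $g(y)=|\Pi y|^{2k}/(2k)$ on a small cap $U$. The mean $[m]$ is unique, and $F$ is analytic near $m$ by (1). Sample means converge almost surely to a unique mean [8, Theorem 3], so $\hat m_N\to m$. The rest is the usual argument for estimating equations; compare [11].

Fix an ordering of $\Gamma$, and let $a(x,y)=\gamma x$ for the first $\gamma$ maximizing $\langle\gamma x,y\rangle$. Write $P_N$ for the empirical distribution. Then $\hat m_N=P_Na(\cdot,\hat m_N)$, since otherwise this average would have a smaller empirical Fréchet value. Also $Pa(\cdot,y)$ is a subgradient of $h_P$ at $y$, so it equals $\nabla h_P(y)$ near $m$.

Each coordinate of $a(\cdot,y)$ is a sum of $|\Gamma|$ fixed bounded functions, each multiplied by the indicator of an intersection of at most $|\Gamma|$ half-spaces. Such intersections form a VC class, so these coordinates form a Donsker class. The map $y\mapsto a(\cdot,y)$ is continuous at $m$ in $L^2(P)$, because the optimal alignment to $m$ is almost surely unique. Asymptotic equicontinuity [14, Lemma 19.24] gives
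$$\sqrt N\big(\hat m_N-\nabla h_P(\hat m_N)\big)=\sqrt N(P_N-P)\,a(\cdot,m)+o_P(1).\tag{11}$$
The right side has a Gaussian limit. Its covariance is nonsingular on $W$, since the law of $a(\cdot,m)$ has an absolutely continuous part. Let $Z$ be the projection of this limit onto $m^\perp$.

Put $u=\hat m_N/|\hat m_N|$ and $z=\Pi u$. Then
$$\nabla h_P(\hat m_N)=(1-g(u))\,u-|z|^{2k-2}(z-|z|^2u).$$
Project (11) onto $u^\perp$ and then apply $\Pi$. Since $u\to m$, this yields
$$\sqrt N\,(1-|z|^2)\,|z|^{2k-2}z\Longrightarrow Z .$$
By the continuous mapping theorem, $N^{1/(4k-2)}z\Longrightarrow|Z|^{-(2k-2)/(2k-1)}Z$. Finally, Theorem 1 gives $\hat m_N-m=z+O(|z|^2)+O_P(N^{-1/2})$. ∎
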